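\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\BR}{\mathrm{BR}}

\begin{document}
\title{A short proof of robustness for relaxed Stackelberg mean-field games\\ with Lipschitz data and bounded rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the robustness theorem of Guo, Hu and Zhang for discrete-time finite-horizon Stackelberg mean-field games with finitely many states and follower actions, Lipschitz data, and bounded rewards. The theorem says that a leader with a sufficiently accurate model is nearly optimal if she guards against a slightly enlarged set of approximate equilibria of the followers. The reward bound is used but not stated in the original paper, and we show that it cannot be omitted.

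The proof treats the leader, the population and all deviating followers as one family of Markov chains, whose laws and payoffs are controlled by a single inequality. It needs no optimization reformulation and no linear programming. We also give an independent short proof of the reformulation theorem of the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a Stackelberg mean-field game, a leader commits to an action and a continuum of followers responds with an approximate Nash equilibrium. There may be many such responses. A leader who cannot choose among them evaluates an action $a$ by $J_\epsilon(a)$, her lowest payoff over the followers' $\epsilon$-Nash equilibria.

Guo, Hu and Zhang \cite{GHZ} studied this problem in discrete time, with a finite horizon $T$ and finitely many states and follower actions. They first rewrote $J_\epsilon(a)$ as the value of an explicit constrained program \cite[Theorem 3.3]{GHZ}. They then showed that maximizing its counterpart $\hat J_\epsilon$ in a perturbed model can cost the leader a fixed amount, however small the perturbation. Their main theorem \cite[Theorem 4.9]{GHZ} gives the remedy. Suppose that the data are $C$-Lipschitz in the mean field, that both state spaces have at most $S$ elements, and that the errors in probabilities and in rewards are at most $\delta_p$ and $\delta_r$. If
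\begin{equation}\label{eq:orig}
\Delta_0:=(C+S)(1+C+S)^{T+1}\delta_p+(T+1)\delta_r\le \epsilon'/2,
\end{equation}
then $J_\epsilon\ge\hat J_{\epsilon+\epsilon'}-\Delta_0$, and $J_\epsilon\le\hat J_{\epsilon-\epsilon'}+\Delta_0$ when $\epsilon\ge\epsilon'$. Moreover, maximizers of the relaxed objective $\hat J_{\epsilon+\epsilon'}$ are nearly optimal for $J_\epsilon$ when $\epsilon'$ is small. Their proof takes the rewards to be bounded by $1$ in absolute value.

That proof passes through the constrained program, and hence through occupation measures and linear programming duality. It converts optimal solutions into policies and rebuilds feasible points in the other model. It also compares the two models six times: in law and in payoff, for the leader, for the population, and for a best-responding follower.

\paragraph{Our work.}
We prove the whole robustness theorem in about a page, under the same Lipschitz condition and for rewards bounded by any $B\ge1$ (Theorem \ref{thm:main}). The leading factor $C+S$ in \eqref{eq:orig} becomes $B$. Thus $B=C+S$ gives the original statement, and $B=1$ gives a better constant under the original normalization.

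Three observations shorten the argument. First, the leader and a follower with a fixed policy are objects of the same kind: a Markov chain with rewards, on at most $S$ states, driven by the population flow. The population is one of these chains, so the largest error over all of them satisfies a closed scalar recursion. Secondly, next-step probabilities and expected rewards are both averages of Lipschitz functions, so one inequality does the work of all six comparisons. Thirdly, the resulting bound is uniform in the policies. It therefore passes directly to suprema and infima, and no optimal solution has to be carried from one model to the other.

The constrained program plays no role in this argument. Since it is the other theorem of \cite{GHZ}, we prove it as well (Theorem \ref{thm:opt}), without invoking strong duality.

\paragraph{Other related works.}
The closest work is \cite{GHZ}, which contains the only earlier proof of the theorem known to us. We keep from it the idea of running one policy in both models, the splitting of the one-step error, and the use of compactness to let $\epsilon'\to0$. Estimates of this type are known as simulation lemmas \cite{KS}. The description of approximate equilibria by exploitability is standard; see \cite[Section 4]{OMO}. Huang, He and Krause \cite[Lemma 4.3]{HHK} transfer approximate equilibria between mean-field models using a distance that is uniform over deviating policies. The multipliers in our proof of Theorem \ref{thm:opt} are those of \cite[Proposition 6]{OMO}.

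For one follower, Bai, Jin, Wang and Xiong \cite{BJWX} place an estimated set of approximate best responses between two true ones, and we use the same device. Gan, Han, Wu and Xu \cite{GHWX} study how the leader's value depends on a single follower's tolerance. More recently, Li, Zhang and Zhu \cite{LZZ} consider a pessimistic leader with finitely many followers in continuous time, in the limit of vanishing tolerance.

\paragraph{Organization of the paper.}
Section \ref{sec:frame} sets up the game. Sections \ref{sec:opt} and \ref{sec:sens}, which are independent of each other, state the reformulation and the robustness theorem. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:disc} compares them with the original ones.

\section{Mathematical Framework}\label{sec:frame}
We use the model of \cite{GHZ}, in a notation that treats the leader and the followers alike.

\subsection{Game setup}
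Time runs over $t=0,\dots,T$. The leader has a finite state space $\cS^\ell$ and an arbitrary nonempty action set $\cA^\ell$. The followers have finite state and action spaces $\cS^f$ and $\cA^f$. The initial laws are $\mu_0^\ell$ and $\mu_0^f$, and $S:=\max\{|\cS^\ell|,|\cS^f|\}$. A \emph{flow} $\bm L=(L_t)_{t=0}^T$ is a sequence in $\cP(\cS^f\times\cA^f)$, the set of distributions on $\cS^f\times\cA^f$.

The leader picks $a\in\cA^\ell$ once, at the start. When the population distribution is $L$, her transition probabilities and rewards are $P_t^\ell(s'|s,L)$ and $r_t^\ell(s,L)$. Those of a follower taking action $\alpha$ are $P_t^f(s'|s,\alpha,L)$ and $r_t^f(s,\alpha,L)$. All four may depend on $a$, which we suppress.

\paragraph{Players as Markov chains.}
Let $\Pi$ be the set of follower policies $\sigma=(\sigma_t(\cdot|s))_{t,s}$. It is a finite product of simplices, hence compact. A follower using $\sigma$ has initial law $\mu_0^\sigma:=\mu_0^f$, and transitions and rewards
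\begin{equation}\label{eq:avg}
P_t^\sigma(s'|s,L):=\sum_\alpha\sigma_t(\alpha|s)P_t^f(s'|s,\alpha,L),\qquad
r_t^\sigma(s,L):=\sum_\alpha\sigma_t(\alpha|s)r_t^f(s,\alpha,L).
\end{equation}
Thus each $i\in I:=\Pi\cup\{\ell\}$ labels a Markov chain on at most $S$ states. Under a flow $\bm L$, its state laws and total expected reward are
\begin{equation}\label{eq:chain}
\mu_{t+1}^i(s')=\sum_s\mu_t^i(s)P_t^i(s'|s,L_t),\qquad
W_a^i(\bm L)=\sum_{t=0}^T\sum_s\mu_t^i(s)\,r_t^i(s,L_t).
\end{equation}
The follower's value is $V_a^f(\bm L):=\sup_{\sigma\in\Pi}W_a^\sigma(\bm L)$.

\subsection{Game value}
\begin{Definition}[Equilibria]
For $\epsilon\ge0$, the set $\BR^\epsilon(a)$ of \emph{$\epsilon$-Nash equilibria} consists of the pairs $(\pi,\bm L)$ such that $W_a^\pi(\bm L)\ge V_a^f(\bm L)-\epsilon$ and
\begin{equation}\label{eq:cons}
L_t(s,\alpha)=\mu_t^\pi(s)\pi_t(\alpha|s)\qquad\text{for all }t,s,\alpha.
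\end{equation}
The leader's objective and value are
\[
J_\epsilon(a):=\inf_{(\pi,\bm L)\in\BR^\epsilon(a)}W_a^\ell(\bm L),\qquad
V^\ell(\epsilon):=\sup_{a\in\cA^\ell}J_\epsilon(a),
\]
with $\inf\emptyset=+\infty$. A triple $(\pi,\bm L,a)$ is an \emph{$(\epsilon,\delta)$-Stackelberg Nash equilibrium} if $(\pi,\bm L)\in\BR^\epsilon(a)$ and $J_\epsilon(a)>V^\ell(\epsilon)-\delta$.
\end{Definition}

Since $\mu_t^\pi$ depends on the flow only through $L_0,\dots,L_{t-1}$, the consistency condition \eqref{eq:cons} is a forward recursion. It determines exactly one flow $\Gamma_a(\pi)$ for each $\pi$. Define the leader's payoff and the exploitability of $\pi$ by
\[
R_a(\pi):=W_a^\ell(\Gamma_a(\pi)),\qquad
E_a(\pi):=\sup_{\sigma\in\Pi}\big[W_a^\sigma(\Gamma_a(\pi))-W_a^\pi(\Gamma_a(\pi))\big].
\]
Then
\begin{equation}\label{eq:J}
J_\epsilon(a)=\inf\{R_a(\pi):\pi\in\Pi,\ E_a(\pi)\le\epsilon\}.
\end{equation}

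We quote one standard fact: if $P_t^f$ and $r_t^f$ are continuous in $L$, then $\BR^0(a)\ne\emptyset$ \cite[Proposition 1]{OMO}. As in \cite{GHZ}, it serves only to ensure that the leader's problem in the true model is well defined.

\section{The Leader's Objective as a Constrained Optimization Problem}\label{sec:opt}
Fix $a$ and $\epsilon\ge0$. For a flow $\bm d$, let $\bm c(\bm d)$ be the vector with entries $-r_t^f(s,\alpha,d_t)$. Let $\bm A(\bm d)$ be the matrix acting on vectors $\bm x=(x_t(s,\alpha))$ by
\begin{align*}
(\bm A(\bm d)\bm x)_t(s')&=\sum_{s,\alpha}x_t(s,\alpha)P_t^f(s'|s,\alpha,d_t)-\sum_\alpha x_{t+1}(s',\alpha),\qquad 0\le t<T,\\
(\bm A(\bm d)\bm x)_T(s')&=\sum_\alpha x_0(s',\alpha),
\end{align*}
and put $\bm b=(0,\dots,0,\mu_0^f)$. With $\bm d$ ranging over flows and $\mu_0^\ell$ given, the program of \cite[Theorem 3.3]{GHZ} is
\begin{align}
\min_{\bm\mu^\ell,\bm d,\bm x,\bm u,\bm v,V}\quad&\sum_{t=0}^T\sum_s\mu_t^\ell(s)\,r_t^\ell(s,d_t)\label{eq:P0}\\
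\text{subject to}\quad&\mu_{t+1}^\ell(s')=\sum_s\mu_t^\ell(s)P_t^\ell(s'|s,d_t)\quad(t<T,\ s'\in\cS^\ell),\qquad\bm\mu^\ell\ge0,\label{eq:P1}\\
&\bm A(\bm d)\bm d=\bm b,\qquad-\bm c(\bm d)^\top\bm d\ge V-\epsilon,\qquad V=-\bm c(\bm d)^\top\bm x,\label{eq:P2}\\
&\bm A(\bm d)\bm x=\bm b,\qquad\bm A(\bm d)^\top\bm u+\bm v=\bm c(\bm d),\qquad\bm v^\top\bm x=0,\qquad\bm x,\bm v\ge0.\label{eq:P3}
\end{align}
Call $\sigma\in\Pi$ a \emph{policy of} $\bm x\ge0$ if $x_t(s,\alpha)=\sigma_t(\alpha|s)\sum_{\alpha'}x_t(s,\alpha')$ for all $t,s,\alpha$. One always exists: normalize $x_t(s,\cdot)$ where it is nonzero, and choose freely elsewhere.

\begin{Theorem}\label{thm:opt}
A pair $(\pi,\bm d)$ lies in $\BR^\epsilon(a)$ if and only if $\pi$ is a policy of $\bm d$ and $\bm d$ extends to a feasible point of \eqref{eq:P0}--\eqref{eq:P3}. At every feasible point, $\bm\mu^\ell$ is the sequence of the leader's state laws under $\bm d$, $V=V_a^f(\bm d)$, and the objective equals $W_a^\ell(\bm d)$. Hence the program has value $J_\epsilon(a)$, and its minimizers correspond to the worst $\epsilon$-Nash equilibria for the leader.
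\end{Theorem}

\section{Sensitivity and Robustness of the Game Value}\label{sec:sens}
Write $\cM$ for the true game. Hats denote the data and derived quantities of a second game $\hat\cM$ with the same horizon, states and actions.

\begin{Definition}[Perturbation]\label{def:pert}
The game $\hat\cM$ is a \emph{$(\delta_p,\delta_r)$-perturbation} of $\cM$ if, for $j\in\{f,\ell\}$ and all $a$ and $t$,
\[
|\mu_0^j-\hat\mu_0^j|\le\delta_p,\qquad|P_t^j-\hat P_t^j|\le\delta_p,\qquad|r_t^j-\hat r_t^j|\le\delta_r\qquad\text{pointwise}.
\]
\end{Definition}

\begin{Assumption}[Lipschitz data and bounded rewards]\label{ass}
There are constants $C\ge0$ and $B\ge1$ such that, for all $a$, $t$, states and follower actions:
\begin{itemize}
\item[(a)] each of $P_t^f(s'|s,\alpha,\cdot)$, $r_t^f(s,\alpha,\cdot)$, $P_t^\ell(s'|s,\cdot)$, $r_t^\ell(s,\cdot)$ is $C$-Lipschitz for $\|\cdot\|_\infty$;
\item[(b)] $|r_t^f|\le B$ and $|r_t^\ell|\le B$.
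\end{itemize}
\end{Assumption}
No continuity is required of $\hat\cM$.

\subsection{Instability without a bound on the rewards}
Part (a) is \cite[Assumption 4.7]{GHZ}. A reward bound is absent from the statements there, but the bound $1$ is used in the proofs of \cite[Lemma 4.8 and Theorem 4.9]{GHZ}. The next example shows that (a) and \eqref{eq:orig} alone are not enough.

\begin{Example}
Take $T=1$, $\cS^f=\cA^f=\{0,1\}$, one leader state, and $\cA^\ell=\{a_1,a_2\}$. Followers start at $0$ and stay there under either action. Their only reward is $r_1^f(s,\alpha,L)=-960s$. The leader is paid only at time $0$, receiving $1-L_0(0,1)$ under $a_1$ and $1/2$ under $a_2$. Thus $C=1$ and $S=2$. Every policy is an equilibrium, so $J_0(a_1)=0$ and $V^\ell(0)=1/2$.

In $\hat\cM$, let action $1$ lead to state $1$ with probability $\delta_p\in(0,1/60)$, and take $\delta_r=0$. Then $\Delta_0=48\delta_p$, so \eqref{eq:orig} holds with $\epsilon'=96\delta_p$. The perturbed exploitability $960\,\delta_p\,\pi_0(1|0)$ is at most $\epsilon'$ exactly when $\pi_0(1|0)\le1/10$. Hence $\hat J_{\epsilon'}(a_1)=9/10>J_0(a_1)+\Delta_0$. Moreover, the relaxed problem selects $a_1$, which loses $1/2$ however small $\delta_p$ is.
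\end{Example}

\subsection{Robustness of the relaxed game}
Put
\[
\Delta:=B(1+C+S)^{T+1}\delta_p+(T+1)\delta_r.
\]

\begin{Lemma}\label{lem}
Let $\cM$ satisfy Assumption \ref{ass}, and let $\hat\cM$ be a $(\delta_p,\delta_r)$-perturbation of it. Then
\[
\big|W_a^i(\Gamma_a(\pi))-\hat W_a^i(\hat\Gamma_a(\pi))\big|\le\Delta\qquad\text{for all }a\in\cA^\ell,\ \pi\in\Pi,\ i\in I.
\]
\end{Lemma}

\begin{Theorem}\label{thm:main}
Let $\cM$ satisfy Assumption \ref{ass}, and let $\epsilon\ge0$ and $\epsilon'>0$. Let $\hat\cM$ be a $(\delta_p,\delta_r)$-perturbation of $\cM$ with $\Delta\le\epsilon'/2$.
\begin{itemize}
\item[(i)] For every $a\in\cA^\ell$,
\[
J_\epsilon(a)\ge\hat J_{\epsilon+\epsilon'}(a)-\Delta,\qquad\text{and}\qquad J_\epsilon(a)\le\hat J_{\epsilon-\epsilon'}(a)+\Delta\quad\text{if }\epsilon\ge\epsilon'.
\]
\item[(ii)] If $\hat a$ maximizes $\hat J_{\epsilon+\epsilon'}$, or merely satisfies $\hat J_{\epsilon+\epsilon'}(\hat a)\ge\hat V^\ell(\epsilon+\epsilon')-\epsilon'$, then
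\[
J_\epsilon(\hat a)\ge V^\ell(\epsilon+2\epsilon')-2\epsilon'.
\]
\item[(iii)] For every $\delta>0$ there is $\epsilon^*>0$, depending only on $\cM$, $\epsilon$ and $\delta$, such that if $\epsilon'<\epsilon^*$, then every $\hat a$ as in (ii) satisfies
\[
J_\epsilon(\hat a)>V^\ell(\epsilon)-\delta.
\]
The infimum defining $J_\epsilon(\hat a)$ is attained, and any minimizer forms with $\hat a$ an $(\epsilon,\delta)$-Stackelberg Nash equilibrium of $\cM$.
\end{itemize}
\end{Theorem}

\begin{Remark}
If the rewards are bounded by $1$, or even by $C+S$, we may take $B=C+S$. Then $\Delta=\Delta_0$, and (i) and (iii) give \cite[Theorem 4.9]{GHZ}. Since $J_\epsilon(\hat a)\le V^\ell(\epsilon)$, part (iii) also gives $J_\epsilon(\hat a)\to V^\ell(\epsilon)$ as $\epsilon'\to0$ with $\Delta\le\epsilon'/2$, which is \cite[Corollary 4.10]{GHZ}. An action $\hat a$ as in (ii) exists even when $\cA^\ell$ is infinite, because $\hat V^\ell(\epsilon+\epsilon')\le V^\ell(\epsilon)+\Delta<\infty$ by (i).
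\end{Remark}

\section{Proofs of the Main Results}\label{sec:proofs}

\paragraph{Proof of Theorem \ref{thm:opt}.}
Fix a flow $\bm d$, and write $\bm A=\bm A(\bm d)$ and $\bm c=\bm c(\bm d)$. Let $y_t^\sigma(s,\alpha):=\mu_t^\sigma(s)\sigma_t(\alpha|s)$ be the state-action law of a follower using $\sigma$ under $\bm d$, so that $W_a^\sigma(\bm d)=-\bm c^\top\bm y^\sigma$. If $\sigma$ is a policy of $\bm y\ge0$, then $\bm A\bm y=\bm b$ says that the state marginals of $\bm y$ start at $\mu_0^f$ and obey the recursion \eqref{eq:chain} for $\mu^\sigma$. Therefore
\begin{equation}\label{eq:occ}
\bm y=\bm y^\sigma\quad\Longleftrightarrow\quad\bm y\ge0,\ \ \bm A\bm y=\bm b,\ \text{ and $\sigma$ is a policy of $\bm y$}.
\end{equation}

Every solution of \eqref{eq:P3} has $-\bm c^\top\bm x=V_a^f(\bm d)$. Indeed, $\bm x$ is one of the vectors $\bm y^\sigma$ by \eqref{eq:occ}, and for every $\sigma$,
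\[
\bm c^\top\bm y^\sigma=\bm u^\top\bm b+\bm v^\top\bm y^\sigma\ge\bm u^\top\bm b=\bm c^\top\bm x.
\]
To see that \eqref{eq:P3} has a solution, define backward in time
\[
q_t(s,\alpha):=r_t^f(s,\alpha,d_t)+\sum_{s'}P_t^f(s'|s,\alpha,d_t)w_{t+1}(s'),\qquad w_t(s):=\max_\alpha q_t(s,\alpha),
\]
omitting the sum when $t=T$. For $\bm u=(w_1,\dots,w_T,-w_0)$, the vector $\bm v=\bm c-\bm A^\top\bm u$ has entries $w_t(s)-q_t(s,\alpha)\ge0$. If $\sigma$ always picks a maximizer of $q_t(s,\cdot)$, then $\bm x=\bm y^\sigma$ satisfies $\bm v^\top\bm x=0$, as required.

Thus \eqref{eq:P2}--\eqref{eq:P3} force $V=V_a^f(\bm d)$, and they are solvable exactly when $\bm A\bm d=\bm b$ and $-\bm c^\top\bm d\ge V_a^f(\bm d)-\epsilon$. By \eqref{eq:occ}, these two conditions and the requirement that $\pi$ be a policy of $\bm d$ together say that $\bm d=\bm y^\pi$ and $W_a^\pi(\bm d)\ge V_a^f(\bm d)-\epsilon$. This is the definition of $(\pi,\bm d)\in\BR^\epsilon(a)$. Finally, the unique solution of \eqref{eq:P1} is the leader's sequence of laws in \eqref{eq:chain}, so the objective is $W_a^\ell(\bm d)$.\qed

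\paragraph{Proof of Lemma \ref{lem}.}
Let $K=C+S$. Run all the chains of $\cM$ under $\bm L=\Gamma_a(\pi)$ and all those of $\hat\cM$ under $\hat{\bm L}=\hat\Gamma_a(\pi)$, and set
\[
e_t:=\sup_{i\in I}\|\mu_t^i-\hat\mu_t^i\|_\infty.
\]
Then $e_0\le\delta_p$. Since $\pi\in I$, condition \eqref{eq:cons} gives $\|L_t-\hat L_t\|_\infty\le e_t$. Suppose that $g(s,L)$ is $C$-Lipschitz in $L$, that $|g|\le\beta$ with $\beta\ge1$, and that $|g-\hat g|\le\eta$ pointwise. Then for every $i\in I$,
\begin{equation}\label{eq:key}
\begin{aligned}
&\Big|\sum_s\mu_t^i(s)g(s,L_t)-\sum_s\hat\mu_t^i(s)\hat g(s,\hat L_t)\Big|\\
&\qquad\le\beta\sum_s|\mu_t^i(s)-\hat\mu_t^i(s)|+\max_s|g(s,L_t)-\hat g(s,\hat L_t)|
\le\beta Se_t+Ce_t+\eta\le\beta Ke_t+\eta.
\end{aligned}
\end{equation}
The averaging in \eqref{eq:avg} preserves the bounds of Definition \ref{def:pert} and Assumption \ref{ass}, so \eqref{eq:key} applies to both formulas in \eqref{eq:chain}. With $g=P_t^i(s'|\cdot,\cdot)$, $\beta=1$ and $\eta=\delta_p$, it gives $e_{t+1}\le Ke_t+\delta_p$, and hence $e_t\le(1+K)^t\delta_p$. With $g=r_t^i$, $\beta=B$ and $\eta=\delta_r$, it then gives
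\[
|W_a^i(\bm L)-\hat W_a^i(\hat{\bm L})|\le\sum_{t=0}^T\big(BK(1+K)^t\delta_p+\delta_r\big)=B\big((1+K)^{T+1}-1\big)\delta_p+(T+1)\delta_r,
\]
which is at most $\Delta$.\qed

\paragraph{Proof of Theorem \ref{thm:main}.}
(i) By Lemma \ref{lem}, $|R_a-\hat R_a|\le\Delta$ and $|E_a-\hat E_a|\le2\Delta\le\epsilon'$ on all of $\Pi$. So a policy with exploitability at most $\theta\ge0$ in either model has exploitability at most $\theta+\epsilon'$ in the other. By \eqref{eq:J},
\begin{equation}\label{eq:sandwich}
\hat J_{\theta+\epsilon'}(a)\le J_\theta(a)+\Delta,\qquad J_{\theta+\epsilon'}(a)\le\hat J_\theta(a)+\Delta.
\end{equation}
Take $\theta=\epsilon$ in the first inequality and $\theta=\epsilon-\epsilon'$ in the second.

(ii) Use the first inequality of \eqref{eq:sandwich} with $\theta=\epsilon$, then the choice of $\hat a$, and then the second inequality with $\theta=\epsilon+\epsilon'$:
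\[
J_\epsilon(\hat a)\ge\hat V^\ell(\epsilon+\epsilon')-\epsilon'-\Delta\ge V^\ell(\epsilon+2\epsilon')-\epsilon'-2\Delta\ge V^\ell(\epsilon+2\epsilon')-2\epsilon'.
\]

(iii) For each $a$, the flow $\Gamma_a$ and the payoffs $W_a^i$ are built from continuous data by finitely many sums, products and compositions. Hence $R_a$ is continuous on $\Pi$, and $E_a$, a supremum of continuous functions, is lower semicontinuous. The nonempty set $\{E_a\le\epsilon\}$ is thus compact, so the infimum in \eqref{eq:J} is attained and $|V^\ell(\epsilon)|\le B(T+1)$.

Let $\lambda=V^\ell(\epsilon)-\delta/2$, and fix one action $a$ with $J_\epsilon(a)>\lambda$. On the compact set $F=\{\pi:R_a(\pi)\le\lambda\}$ we have $E_a>\epsilon$. By lower semicontinuity, there is $\epsilon^*\in(0,\delta/4]$ with $E_a\ge\epsilon+2\epsilon^*$ on $F$; this is vacuous if $F$ is empty. If $\epsilon'<\epsilon^*$, then no policy with $E_a\le\epsilon+2\epsilon'$ lies in $F$, so $V^\ell(\epsilon+2\epsilon')\ge J_{\epsilon+2\epsilon'}(a)\ge\lambda$. Now (ii) gives
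\[
J_\epsilon(\hat a)\ge\lambda-2\epsilon'>V^\ell(\epsilon)-\delta.
\]
By definition, every element of $\BR^\epsilon(\hat a)$ then forms with $\hat a$ an $(\epsilon,\delta)$-Stackelberg Nash equilibrium.\qed

\section{Discussions}\label{sec:disc}
The proof of \cite[Theorem 4.9]{GHZ} draws on Propositions 3.1 and 3.2, Theorem 3.3, Propositions 4.5 and 4.6, and Lemma 4.8 of that paper. The first three are not needed for Theorem \ref{thm:main}. Occupation measures make the constraints explicit, which helps computation, but their feasible set moves with the model. The policy space $\Pi$ does not move, so the two models are compared through two pairs of uniformly close functions on one set. The six comparisons of laws and payoffs become the single inequality \eqref{eq:key}. The two right-continuity propositions, which rely on a further estimate for $V_a^f$, become the observation about the compact set $F$.

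Two details differ from the original argument. The last step in \cite{GHZ} applies the value inequalities with the shift $\epsilon'/2$, whereas \eqref{eq:orig} provides the shift $\epsilon'$. Passing through $V^\ell(\epsilon+2\epsilon')$ avoids this. Also, for the leader, \cite{GHZ} bounds the perturbed reward instead of the true one. Our proof covers that reading too, because the first inequality in \eqref{eq:key} holds as soon as one of $|g|$ and $|\hat g|$ is at most $\beta$. The true rewards are then bounded by $B+\delta_r$, so $V^\ell(\epsilon)$ is still finite.

\end{document}
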